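\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Small-Support Approximate Correlated Equilibria\\ Are Hard to Find in Many-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babichenko, Barman and Peretz proved that every $n$-player $m$-action game has an $\varepsilon$-correlated equilibrium whose support size is polynomial in $\log n$, $\log m$ and $1/\varepsilon$. They left open whether one can be found efficiently. We show that for some constant $c>0$ and every sufficiently small fixed $\varepsilon$, it is PPAD-hard to find an $\varepsilon$-correlated equilibrium of support size $(\log m)^{c/\varepsilon}$. The hard games are symmetric, have $n=m$ players, and have payoffs given by a circuit. In the payoff-query model the same task requires $2^{\Omega(m^{\varepsilon})}$ queries, unconditionally.

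The exponent is optimal up to a constant factor: for fixed $\varepsilon$ and $n=\mathrm{poly}(m)$, the output of known swap-regret algorithms can be sparsified to support size $(\log m)^{O(1/\varepsilon)}$ in randomized polynomial time. We also deduce that, unless PPAD has randomized polynomial-time algorithms, all polynomial-time learning dynamics, even centralized ones, need $(\log m)^{\Omega(1/\varepsilon)}$ rounds to reach an $\varepsilon$-correlated equilibrium in these games.
\end{abstract}

\section{Introduction}

Approximate correlated equilibria have two attractive properties. They are tractable, since learning rules find one in polynomial time even when there are many players. They can also be simple. Following work on small-support strategies~\cite{A,LMM}, Babichenko, Barman and Peretz~\cite{BBP} proved that every $n$-player $m$-action game has an $\varepsilon$-correlated equilibrium ($\varepsilon$-CE) supported on $O(\log m\,\log(nm/\varepsilon)/\varepsilon^4)$ action profiles. Later work showed that the $\log n$ term~\cite{AB} and the $\log^2m/\varepsilon^4$ term~\cite{SJFR} are needed.

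Can both properties be had at once? The proof in~\cite{BBP} starts from an approximate Nash equilibrium, and the polynomial-time algorithm given there achieves only support size $O((m\log m+\log n)/\varepsilon^2)$. The authors observe that it would suffice to compute an approximate correlated equilibrium in which each player uses few actions, and they leave the complexity of this task open.

There has since been progress on the algorithmic side. The swap-regret algorithms of Peng and Rubinstein~\cite{PR} and Dagan et al.~\cite{DDFG} produce an $\varepsilon$-CE that is a mixture of $(\log m/\varepsilon)^{O(1/\varepsilon)}$ product distributions. This is polylogarithmic for fixed $\varepsilon$, but the exponent grows with the accuracy. For two players, Chen et al.~\cite{CDFGP} recently removed the dependence on $m$ altogether.

The known hardness results do not decide the question. For normal-form games, Chen et al.\ prove hardness of finding mixtures of few product distributions, but only when the accuracy vanishes and the number of components is smaller than $1/\varepsilon$. The lower bounds of~\cite{AKS} concern a restricted class of algorithms. Those of~\cite{ADFGSZ,CHPS} concern vanishing accuracy and strategy sets that are infinite or exponentially large.

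In this paper we show that with many players the exponent $1/\varepsilon$ cannot be avoided. For every sufficiently small fixed $\varepsilon$ it is PPAD-hard to find an $\varepsilon$-CE of support size $(\log m)^{c/\varepsilon}$ in symmetric $m$-player $m$-action games given by circuits (Theorem~\ref{theo:hard} and Corollary~\ref{cor:hard}). The problem remains hard if this bound is imposed only on the number of actions used by each player. So, unless PPAD is tractable, no polynomial-time algorithm achieves support size $K(\varepsilon)\cdot\mathrm{poly}(\log n,\log m)$, whatever the function $K$. Theorem~\ref{theo:alg} gives the matching upper bound (see Table~\ref{table:results}), and Corollary~\ref{cor:dyn} gives the consequence for learning dynamics.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
$\varepsilon$-Correlated Equilibrium & Support Size\\
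\hline
Exists & $O(\log^2 m)$~\cite{BBP}\\
\hline
PPAD-hard to find & $(\log m)^{c/\varepsilon}$ [Theorem~\ref{theo:hard}]\\
\hline
Found in randomized polynomial time & $(\log m)^{O(1/\varepsilon)}$ [Theorem~\ref{theo:alg}, using~\cite{PR}]\\
\hline
\end{tabular}
\caption{Games with $n=m$ players given by circuits, for a sufficiently small fixed $\varepsilon$. The constants in the exponents are absolute.}
\label{table:results}
\end{center}
\end{table}

The reduction has two parts. Section~\ref{sect:cce} builds a population game in which any approximate \emph{coarse} correlated equilibrium either solves a PPAD-complete problem or makes a single player's action carry $\Omega(\log\log m)$ bits of information about the state of play. Section~\ref{sect:ce} places copies of this game on a tree of depth $D=\Theta(1/\varepsilon)$. An action is a path down from the root, and at each node a player meets only those who have followed the same path so far. A bonus for continuing makes about a $1/D$ fraction of the players stop at each node. A player who stops knows where she stopped and could take one more step. Her incentives therefore force a coarse correlated equilibrium at that node, and the information adds up over the $D$ levels.

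Some ingredients are borrowed. Embedding a hard path in a Lipschitz map goes back to Hirsch, Papadimitriou and Vavasis~\cite{HPV}, and combining this with error-correcting codes is due to Rubinstein~\cite{R}. Repeating a game so that its history gradually reveals a hidden state is the idea of Foster, Golowich and Kakade~\cite{FGK}. Chen et al.~\cite{CDFGP} adapt it to normal-form games, using transcripts as actions and side payments that keep play balanced. Entropy bounds derived from support size also appear in~\cite{ADFGSZ,CHPS}. Spreading the players over $\Theta(1/\varepsilon)$ levels mirrors the algorithms of~\cite{PR,DDFG}.

\section{Preliminaries}
\label{sect:prelim}

An \emph{$n$-player $m$-action game}, where $n,m\ge2$, has action profiles $A=[m]^n$ and payoff functions $u_i:A\to[0,1]$. It is \emph{symmetric} if every player's payoff is the same function of her own action and of the number of players choosing each action. A \emph{circuit game} is given by $n$ and $m$ in unary and a Boolean circuit that maps $(i,a)$ to the rational number $u_i(a)$.\footnote{Expected payoffs in a circuit game can be estimated by sampling, which suffices for finding an $\varepsilon$-CE in randomized polynomial time. We do not assume that they can be computed exactly.} Unless stated otherwise, an algorithm outputs a distribution by listing its support and the probabilities.

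\begin{definition}
A distribution $\sigma\in\Delta(A)$ is an \emph{$\varepsilon$-correlated equilibrium} if
\[
\E_{a\sim\sigma}[u_i(f(a_i),a_{-i})-u_i(a)]\le\varepsilon
\]
for every player $i$ and every switching rule $f:[m]\to[m]$. The \emph{width} of $\sigma$ is the largest number of actions that any one player uses with positive probability.
\end{definition}

The width is at most the support size. A randomized switching rule is an average of deterministic ones, so it too gains at most $\varepsilon$.

We write $\TV$ for total variation distance, $\KL$ for relative entropy and $I$ for mutual information, with natural logarithms. We use the chain rule, the data-processing and Pinsker inequalities, and the convexity of $\KL$. We also use that $I(w;\omega)\le\E\,\KL(\mathrm{law}(w\mid\omega)\,\|\,Q)$ for every fixed distribution $Q$.

We reduce from the PPAD-complete problem \textsc{End-of-Line}~\cite{P}. An instance consists of circuits $S,P:V\to V$, where $V=\{0,1\}^N$. There is an edge $u\to v$ if $u\ne v$, $S(u)=v$ and $P(v)=u$. The vertex $0$ has an outgoing edge and no incoming edge. A \emph{solution} is any other vertex that lies on exactly one edge. We delete all cycles of length two, which does not change the solutions.

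A \emph{subdistribution} is a vector $x\in[0,1]^V$ whose entries sum to at most $1$. The following lemma is proved in Appendix~\ref{app:map}.

\begin{lemma}\label{lem:map}
There is a map $F$ from subdistributions to $\Delta(V)$ such that:
\begin{enumerate}
\item[(a)] $\|F(x)-F(x')\|_1\le 250\|x-x'\|_\infty$.
\item[(b)] If $\|F(x)-x\|_\infty\le 1/20$, then the support of $x$ contains a solution.
\item[(c)] $F(x)$ has at most three nonzero entries. They can be computed from the nonzero entries of $x$ in polynomial time, with oracle access to $S$ and $P$.
\end{enumerate}
\end{lemma}

We also need a standard bound on almost disjoint events.

\begin{lemma}\label{lem:count}
Let $0<\lambda\le1$, and let $(E_v)$ be finitely many events whose pairwise intersections have probability at most $\lambda^2/9$. Put $H=\{v:\Pr(E_v)\ge\lambda\}$. Then
\[
|H|\le 2/\lambda,\qquad \sum_{v\in H}\Pr(E_v)\le2,\qquad \sum_{v\in H}(\Pr(E_v)-\lambda)\le1.
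\]
\end{lemma}

\begin{proof}
By inclusion--exclusion, the probabilities of any $r$ of the events sum to at most $1+r^2\lambda^2/18$. If $|H|>2/\lambda$, choose $r$ elements of $H$ with $2/\lambda<r\le3/\lambda$. This gives $2<3/2$, a contradiction. Taking $r=|H|\le2/\lambda$ now gives $\sum_{v\in H}\Pr(E_v)\le1+\lambda|H|/9$, which implies the other two bounds.
\end{proof}

\section{Coarse Correlated Equilibrium}
\label{sect:cce}

We begin with the game that will be played at each node of the tree. A \emph{population game} has $J$ populations with a common finite action set $\T$. A \emph{state} is a tuple $X=(X_1,\dots,X_J)\in\Delta(\T)^J$. We identify $X$ with the distribution of the pair $w=(j,t)$ in which $j\in[J]$ is uniform and $t\sim X_j$. Thus $\TV$ and $\KL$ between states are averages over $j$. The payoff of $w$ in state $X$ is $g(w,X)\in[-1,1]$, and we require every population to have average payoff zero:
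\begin{equation}\label{eq:zero}
\sum_{t\in\T}X_j(t)\,g((j,t),X)=0\qquad\text{for all $j$ and $X$.}
\end{equation}
For a state $Y$, write $g(Y,X)=\E_{w\sim Y}\,g(w,X)$. A random state $X$ is an approximate coarse correlated equilibrium if $\E\,g(Y,X)$ is small for every fixed $Y$.

\begin{proposition}\label{prop:pop}
There are constants $\delta\in(0,1)$ and $C\ge1$ such that, for every \textsc{End-of-Line} instance and every integer $L\ge1$, there is a population game with the following properties.
\begin{enumerate}
\item[(i)] $J|\T|\le N^2\exp(e^{CL})$. Given $X$ and oracle access to $S$ and $P$, one can compute the payoffs $g(w,X)$, together with a list of vertices $W(X)$, in time polynomial in $J|\T|$ and the bit length of $X$.
\item[(ii)] $|g(w,X)-g(w,X')|\le CL\max_j\TV(X_j,X'_j)$.
\item[(iii)] Let $(X,\tilde X)$ be a finitely supported random pair of states such that $W(X)$ never contains a solution. Suppose that, for some fixed state $Q$,
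\[
\E\,\TV(X,\tilde X)\le\delta\qquad\text{and}\qquad \E\,\KL(\tilde X\|Q)\le\delta L.
\]
Then $\E\,g(Y,X)\ge\delta$ for some fixed state $Y$.
\end{enumerate}
\end{proposition}

\subsection{Construction}

An action will be a table that names a vertex for each history of a walk of length $L$. Vertices and histories are too long to be written into an action, so both are hashed, with one hash function per population. Set
\[
\theta=10^{-4},\qquad \eta=3^{-2L/\theta^2},\qquad \zeta=\eta^2/9.
\]
A \emph{history} is a sequence of at most $L$ elements of $V\cup\{\bot\}$. A vertex is hashed as a history of length one. The next lemma follows from standard list decoding; see Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There are an alphabet $\Sigma$ of size $2^{O(L)}$, an integer $J=N^2\,2^{\Theta(L)}$, and maps $C_1,\dots,C_J$ from histories to $\Sigma$, computable in time $\mathrm{poly}(J)$, such that:
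\begin{enumerate}
\item[(a)] Two distinct histories have the same image under $C_j$ for at most $\zeta J$ values of $j$.
\item[(b)] Given $\kappa_1,\dots,\kappa_J\in\Delta(\Sigma)$, one can list in polynomial time all $v\in V$ with $\frac1J\sum_j\kappa_j(C_j(v))\ge\theta$.
\end{enumerate}
\end{lemma}

Let $\T$ be the set of all \emph{tables} $t:\Sigma\to\Sigma$. Say that $w=(j,t)$ \emph{names} the vertex $v$ at the history $z$ if $t(C_j(z))=C_j(v)$. For a state $X$ define vectors in $\mathbb{R}^V$ by
\[
p^X_z(v)=\Pr_{w\sim X}(w\text{ names $v$ at $z$}),\qquad x^X_z(v)=\max\{p^X_z(v)-\theta,\,0\}.
\]
Whenever $j$ is uniform, two distinct vertices are both named at $z$ with probability at most $\zeta$. Hence, by Lemma~\ref{lem:count}, $x^X_z$ is a subdistribution with at most $2/\theta$ nonzero entries. Put
\[
G^X_z=F(x^X_z)-x^X_z.
\]

The \emph{walk} of $X$ is a random sequence $Z=(Z_1,\dots,Z_L)$. After history $z$, its next element is $v$ with probability $x^X_z(v)$, and is $\bot$ with the remaining probability. A \emph{random history} of $X$ is $z=(Z_1,\dots,Z_l)$, where $l$ is uniform in $\{0,\dots,L-1\}$ and independent of $Z$. Taking the expectation over a random history of $X$, define
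\[
\varphi(w,X)=\E_z\sum_{v:\ w\text{ names $v$ at $z$}}G^X_z(v).
\]
As $G^X_z$ is a difference of subdistributions, $|\varphi|\le1$. The payoffs are
\[
g((j,t),X)=\tfrac12\Big(\varphi((j,t),X)-\E_{t'\sim X_j}\varphi((j,t'),X)\Big).
\]
They lie in $[-1,1]$ and satisfy (\ref{eq:zero}), and for every state $Y$,
\begin{equation}\label{eq:gain}
2g(Y,X)=\E_z\langle G^X_z,\ p^Y_z-p^X_z\rangle .
\end{equation}
Finally, $W(X)$ is the union of the supports of the vectors $x^X_z$, over all values $z$ that a random history of $X$ can take.

\subsection{Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
(i) The size bound holds because $|\T|=|\Sigma|^{|\Sigma|}$. Each vector $x^X_z$ can be computed using Lemma~\ref{lem:code}(b), with $\kappa_j$ the law of $t(C_j(z))$ for $t\sim X_j$. A random history takes at most $L(1+2/\theta)^L$ values, so we can enumerate them.

(ii) Let $d=\max_j\TV(X_j,X_j')$. For every $z$ we have $\|x^X_z-x^{X'}_z\|_\infty\le d$, and hence $\|x^X_z-x^{X'}_z\|_1\le4d/\theta$. Therefore $\|G^X_z-G^{X'}_z\|_1=O(d)$, and the two walks are within total variation distance $O(Ld)$. So $\varphi$ changes by $O(Ld)$, and so does $g$.

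(iii) Draw $(X,\tilde X)$. Given this pair, draw the walk $Z$ of $X$ and, independently, $w\sim\tilde X$. Let $z=(Z_1,\dots,Z_l)$ be the random history and $y=Z_{l+1}$ the next element. We have $I(w;Z)\le I(w;X,\tilde X)\le\delta L$, so by the chain rule
\begin{equation}\label{eq:info}
I(w;y\mid z)\le\delta.
\end{equation}
Abbreviate $p=p^X_z$, $\tilde p=p^{\tilde X}_z$, $x=x^X_z$, $G=G^X_z$ and $d=\TV(X,\tilde X)$. Note that $\|p-\tilde p\|_\infty\le d$. Given $z$, let $(X',y')$ be an independent copy of $(X,y)$, and put $p'=p^{X'}_z$ and $x'=x^{X'}_z$. Throughout, $\delta$ is a sufficiently small rational constant.

\smallskip
\emph{Step 1: the history almost determines $x$.}
The relative entropy of the law of $(z,w,y)$ from that of $(z,w,y')$ is $I(w;y\mid z)$. The probability that $w$ names $y$ at $z$ is $\E\langle\tilde p,x\rangle$, and the probability that it names $y'$ is $\E\langle\tilde p,x'\rangle$; here $\bot$ is never named. By (\ref{eq:info}) and Pinsker's inequality, $\E\langle\tilde p,x-x'\rangle\le\sqrt\delta$. Hence $\E\langle p,x-x'\rangle\le\sqrt\delta+2\delta$. Each entry of $x$ is a nondecreasing $1$-Lipschitz function of the corresponding entry of $p$. Together with the symmetry between $X$ and $X'$, this gives
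\begin{equation}\label{eq:var}
\E\|x-x'\|_2^2\le\E\langle p-p',x-x'\rangle=2\,\E\langle p,x-x'\rangle\le6\sqrt\delta .
\end{equation}

\smallskip
\emph{Step 2: few histories are likely.}
For each possible value of $z$, let $\bar p_z(v)$ be the conditional probability, given $z$, that $w$ names $v$ at $z$. Set $\bar p_z(\bot)=1$ and $\tilde p(\bot)=0$.

If an event has probability $\alpha$ under one distribution and $\alpha'$ under a second, then the relative entropy of the first from the second is at least $\alpha\ln(1/\alpha')-\ln2$. For fixed $z$ and $y\ne\bot$, apply this to the law of $w$ given $(z,y)$, the law of $w$ given $z$, and the event that $w$ names $y$ at $z$. Here $\alpha=\E[\tilde p(y)\mid z,y]$ and $\alpha'=\bar p_z(y)$. Averaging and using (\ref{eq:info}),
\begin{equation}\label{eq:surprise}
\E\big[\tilde p(y)\ln(1/\bar p_z(y))\big]\le\delta+\ln2\le1.
\end{equation}
If $y\ne\bot$ then $p(y)>\theta$. If in addition $d\le\theta/2$, then $\tilde p(y)\ge\theta/2$. Define the \emph{weight} of a possible history $z=(z_1,\dots,z_l)$ by
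\[
\pi(z)=\prod_{i=1}^{l}\bar p_{(z_1,\dots,z_{i-1})}(z_i).
\]
The left side of (\ref{eq:surprise}) is an average of nonnegative terms over the $L$ steps of the walk. Therefore
\[
\E\big[\mathbf 1_{\{d\le\theta/2\}}\ln(1/\pi(z))\big]\le 2L/\theta .
\]
Call a possible value of $z$ \emph{likely} if $\pi(z)\ge\eta$. Since $\ln(1/\eta)\ge2L/\theta^2$, Markov's inequality gives
\begin{equation}\label{eq:likely}
\Pr(z\text{ is not likely})\le\theta+2\delta/\theta\le2\theta .
\end{equation}

Every factor in the weight of a likely history is at least $\eta$. The population of $w$ is uniform given $z$, so Lemma~\ref{lem:count} shows that the entries of $\bar p_z$ that are at least $\eta$, including the entry of $\bot$, sum to at most $3$. The likely histories of length $l$ thus have total weight at most $3^l$. Hence there are at most $3^L/\eta$ likely histories.

\smallskip
\emph{Step 3: the deviation.}
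Let $\bar F_z=\E[F(x)\mid z]\in\Delta(V)$. For each likely $z$, draw a vertex $v_z\sim\bar F_z$. Let $Y_j$ be the law of the table that maps $C_j(z)$ to $C_j(v_z)$ whenever $z$ is likely and no other likely history has the same image under $C_j$. The remaining entries are fixed arbitrarily.

A given likely $z$ collides with another likely history for at most a $\zeta3^L/\eta\le\theta$ fraction of the indices $j$. So $\|p^Y_z-\bar F_z\|_\infty\le\theta+\zeta\le2\theta$ for likely $z$. By (\ref{eq:likely}), $\E\|p^Y_z-\bar F_z\|_\infty\le4\theta$. We also have $\|p-x\|_\infty\le\theta$, $\|G\|_1\le2$ and $\|G\|_\infty\le1$. Now (\ref{eq:gain}) gives
\begin{align*}
2\,\E\,g(Y,X)&\ge\E\langle G,\bar F_z-x\rangle-10\theta\\
&=\E\langle G,F(x')-x\rangle-10\theta\\
&\ge\E\|G\|_2^2-\E\|F(x')-F(x)\|_1-10\theta .
\end{align*}
The support of $x$ contains no solution, so $\|G\|_2^2\ge1/400$ by Lemma~\ref{lem:map}(b). By Lemma~\ref{lem:map}(a) and (\ref{eq:var}), the last line is at least $1/400-250(6\sqrt\delta)^{1/2}-1/1000$. This exceeds $2\delta$ when $\delta$ is small.
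\end{proof}

\section{Correlated Equilibrium}
\label{sect:ce}

\subsection{Hardness}

\begin{theorem}\label{theo:hard}
There is a constant $c>0$ with the following property. Let $0<\varepsilon\le c$ and $\varepsilon\ln m\ge1/c$. From an \textsc{End-of-Line} instance with $N\le m^\varepsilon$ one can construct a symmetric $m$-player $m$-action circuit game such that every $\varepsilon$-CE of width at most
\[
(\varepsilon\ln m)^{c/\varepsilon}
\]
has in its support a profile from which a solution can be recovered. Construction and recovery take time polynomial in $m$ and the size of the instance. Evaluating a payoff and recovering the solution each use $\mathrm{poly}(m)$ oracle calls to $S$ and $P$.
\end{theorem}

\begin{proof}
Take the population game of Proposition~\ref{prop:pop}, with $L$ to be chosen at the end. Set
\[
\rho=\delta^4/10^4,\qquad \beta=\rho\delta/30,\qquad D=\lfloor\beta/(4\varepsilon)\rfloor,\qquad M=\lceil(2D+2+CL)/\beta\rceil .
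\]
We take $c\le\beta/4$, so that $D\ge1$ and $D\ge\beta/(8\varepsilon)$.

\smallskip
\emph{The game.}
An action is a \emph{path} $\gamma=(w_1,\dots,w_h)$, where $0\le h\le D$ and $w_r=(j_r,t_r)\in[J]\times\T$. Let $m_0\le2(J|\T|)^D$ be the number of paths, and let the number of players be any $n\ge Mm_0/\beta$. A \emph{site} is a pair $(\gamma,j)$ with $|\gamma|<D$ and $j\in[J]$. There are fewer than $m_0$ sites.

Fix an action profile. Let $s_\gamma$ be the number of players whose path is exactly $\gamma$. Let $\nu_{\gamma j}(t)$ be the number whose path begins with $\gamma$ followed by $(j,t)$. For each site define
\[
\nu_{\gamma j}=\sum_t\nu_{\gamma j}(t),\qquad \mu_\gamma=\frac{Ds_\gamma}{J},
\]
\[
X_{\gamma j}(t)=\frac{\nu_{\gamma j}(t)+M/|\T|}{\nu_{\gamma j}+M},\qquad
B_{\gamma j}=\frac{\mu_\gamma-\nu_{\gamma j}}{\mu_\gamma+\nu_{\gamma j}+M}.
\]
Thus $X_\gamma=(X_{\gamma1},\dots,X_{\gamma J})$ is a state. The \emph{bonus} $B_{\gamma j}$ is positive exactly when fewer than $\mu_\gamma$ players enter population $j$ at $\gamma$. The \emph{score} of a player with path $(w_1,\dots,w_h)$ is
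\[
U=\sum_{r=1}^{h}\Big(B_{\gamma_{r-1}j_r}+\rho\,g(w_r,X_{\gamma_{r-1}})\Big),\qquad\text{where }\gamma_{r-1}=(w_1,\dots,w_{r-1}).
\]
Her payoff is $\frac12+\frac{U}{4D}\in[0,1]$. This game is symmetric.

Let $\sigma$ be an $\varepsilon$-CE of width $k$, where
\begin{equation}\label{eq:k}
\ln k\le\delta^2LD/24 .
\end{equation}
We claim that for some profile in the support of $\sigma$ and some $\gamma$, the list $W(X_\gamma)$ contains a solution. Suppose not.

For a quantity $\Phi_{\gamma j}$ that depends on the site and on the profile, write
\[
\Av[\Phi]=\frac1{nD}\,\E_{a\sim\sigma}\sum_{(\gamma,j)}\Phi_{\gamma j}.
\]
Then $\Av[\mu]$ is the probability that a uniformly random player has a path shorter than $D$, and $\Av[\nu]$ is her expected path length divided by $D$. Hence
\begin{equation}\label{eq:mass}
\Av[\mu]\le1,\qquad\Av[\nu]\le1,\qquad\Av[\mu]+\Av[\nu]\ge1,\qquad\Av[M]\le\beta .
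\end{equation}

\smallskip
\emph{Step 1: two switching rules.}
No switching rule raises a player's expected score by more than $4D\varepsilon\le\beta$. Fix a state $Y_\gamma$ for every $\gamma$ with $|\gamma|<D$.

The first rule extends each such path $\gamma$ by one step $w=(j,t)\sim Y_\gamma$. The counts at proper prefixes of $\gamma$ do not change, so the player keeps all her old terms and gains one new term. Her move lowers $\mu_\gamma$ by at most $D$ and raises $\nu_{\gamma j}(t)$ by one. The bonus has partial derivatives at most $2/M$ in absolute value, and $X_{\gamma j}$ moves by at most $1/M$ in total variation. By Proposition~\ref{prop:pop}(ii) and the choice of $M$, her gain is at least $B_{\gamma j}+\rho g(w,X_\gamma)-\beta$, evaluated before the move. Averaging over the players gives
\begin{equation}\label{eq:extend}
\Av[\mu B]+\rho\Av[\mu\,g(Y_\gamma,X_\gamma)]\le2\beta .
\end{equation}

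The second rule replaces every path by the empty path, whose score is $0$. So every player's expected score is at least $-\beta$. The sum of all the scores is
\[
\sum_{(\gamma,j)}\Big(\nu_{\gamma j}B_{\gamma j}+\rho\sum_t\nu_{\gamma j}(t)\,g((j,t),X_\gamma)\Big).
\]
By (\ref{eq:zero}), the inner sum equals $-\frac{M}{|\T|}\sum_tg((j,t),X_\gamma)$, which is at most $M$. Therefore $\Av[\nu B]\ge-2\beta$. Subtracting this from (\ref{eq:extend}) yields the key inequality
\begin{equation}\label{eq:key}
\Av\Big[\frac{(\mu-\nu)^2}{\mu+\nu+M}\Big]+\rho\Av[\mu\,g(Y_\gamma,X_\gamma)]\le4\beta .
\end{equation}
The second term is at least $-\rho$, so the first is at most $\rho+4\beta\le2\rho$. By Cauchy--Schwarz and (\ref{eq:mass}),
\begin{equation}\label{eq:balance}
\Av[\,|\mu-\nu|\,]\le\sqrt{6\rho},\qquad\text{and hence}\qquad\Av[\mu]\ge1/3 .
\end{equation}

Now draw $a\sim\sigma$ and an independent uniform player $i$. Put $\gamma=a_i$ and condition on $|\gamma|<D$. Denote expectation in this experiment by $\E^*$. For every $\Phi$,
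\begin{equation}\label{eq:star}
\E^*\Big[\frac1J\sum_j\Phi_{\gamma j}\Big]=\frac{\Av[\mu\Phi]}{\Av[\mu]}.
\end{equation}
The first term of (\ref{eq:key}) is nonnegative. So for \emph{every} choice of the states $Y_\gamma$,
\begin{equation}\label{eq:cce}
\E^*g(Y_\gamma,X_\gamma)\le12\beta/\rho<\delta/2 .
\end{equation}

\smallskip
\emph{Step 2: small width means little information per node.}
Let $Q_{\gamma j}(t)=\E_\sigma\nu_{\gamma j}(t)/\E_\sigma\nu_{\gamma j}$, taken to be uniform if the denominator vanishes. Let $\hat X_{\gamma j}(t)=\nu_{\gamma j}(t)/\nu_{\gamma j}$, taken to be $Q_{\gamma j}(t)$ if the denominator vanishes.

For $a\sim\sigma$ and an independent uniform player $i$, we have $I(a;a_i)\le I(a;a_i\mid i)\le\ln k$. Pad the path $a_i$ with blanks to length $D$, and apply the chain rule to its entries $j_1,t_1,\dots,j_D,t_D$. Keeping only the terms of the tables,
\[
\ln k\ \ge\ \sum_{r=1}^DI(a;t_r\mid w_1,\dots,w_{r-1},j_r)\ =\ D\Av[\nu\KL(\hat X\|Q)].
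\]
This bound is weighted by $\nu$, whereas (\ref{eq:star}) is weighted by $\mu$. To pass between them, define at each site
\[
\tilde X_{\gamma j}=\lambda\hat X_{\gamma j}+(1-\lambda)Q_{\gamma j},\qquad\lambda=\min\{1,\nu_{\gamma j}/\mu_\gamma\},
\]
with $\lambda=1$ if $\mu_\gamma=0$. Then $\mu\lambda\le\nu$ and $\mu(1-\lambda)\le|\mu-\nu|$. Also $\TV(X_{\gamma j},\hat X_{\gamma j})\le M/(\nu+M)$. By convexity, at each site
\[
\mu\KL(\tilde X\|Q)\le\nu\KL(\hat X\|Q),\qquad\mu\TV(X,\tilde X)\le|\mu-\nu|+M .
\]
Let $\tilde X_\gamma$ and $Q_\gamma$ be the corresponding states. By (\ref{eq:k}), (\ref{eq:mass}), (\ref{eq:balance}) and (\ref{eq:star}),
\begin{equation}\label{eq:small}
\E^*\KL(\tilde X_\gamma\|Q_\gamma)\le\frac{3\ln k}{D}\le\frac{\delta^2L}{8},\qquad
\E^*\TV(X_\gamma,\tilde X_\gamma)\le3(\sqrt{6\rho}+\beta)\le\frac{\delta^2}{8}.
\end{equation}

\smallskip
\emph{Step 3: the contradiction.}
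Call $\gamma$ \emph{good} if
\[
\E^*[\KL(\tilde X_\gamma\|Q_\gamma)\mid\gamma]\le\delta L\qquad\text{and}\qquad\E^*[\TV(X_\gamma,\tilde X_\gamma)\mid\gamma]\le\delta .
\]
By (\ref{eq:small}) and Markov's inequality, $\gamma$ is good with probability at least $1-\delta/4$. For good $\gamma$, apply Proposition~\ref{prop:pop}(iii) to the conditional law of $(X_\gamma,\tilde X_\gamma)$. It gives a state $Y_\gamma$ with $\E^*[g(Y_\gamma,X_\gamma)\mid\gamma]\ge\delta$. Choose the other states $Y_\gamma$ arbitrarily. Then
\[
\E^*g(Y_\gamma,X_\gamma)\ge\delta(1-\delta/4)-\delta/4\ge\delta/2,
\]
contradicting (\ref{eq:cce}). This proves the claim.

\smallskip
\emph{Parameters.}
Take $L=\lfloor\ln(\varepsilon\ln m)/C\rfloor$. For small $c$ we have $L\ge1$, and so $L\ge\ln(\varepsilon\ln m)/(2C)$. Proposition~\ref{prop:pop}(i) gives $J|\T|\le m^{3\varepsilon}$, whence $m_0\le2m^{3\varepsilon D}\le2\sqrt m$. Moreover $M=O(\ln m)$, because $1/\varepsilon\le\ln m$. Since $m\ge e^{1/c}$ is large, we may take $n=m$.

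Add copies of the empty path until there are $m$ actions. Merging the copies preserves the $\varepsilon$-CE property and does not increase the width. For small $c$,
\[
\frac{\delta^2LD}{24}\ \ge\ \frac{\delta^2\beta}{384\,C\varepsilon}\ln(\varepsilon\ln m)\ \ge\ \frac c\varepsilon\ln(\varepsilon\ln m),
\]
so the width bound in the theorem implies (\ref{eq:k}). Finally, by Proposition~\ref{prop:pop}(i), the payoffs and all the lists $W(X_\gamma)$ of a given profile can be computed in time $\mathrm{poly}(m)$ with oracle access to $S$ and $P$. A solution is recovered by testing the vertices on these lists.
\end{proof}

In each part of the following corollary, an equilibrium of the required size exists for all large $m$, by~\cite{BBP}.

\begin{corollary}\label{cor:hard}
The following hold for symmetric $m$-player $m$-action games.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon\le c/5$, it is PPAD-hard to find in a circuit game an $\varepsilon$-CE whose support size, or even whose width, is at most $(\ln m)^{c/(2\varepsilon)}$.
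\item[(b)] For every fixed $\varepsilon\le c/5$, a randomized algorithm that finds an $\varepsilon$-CE of this support size with probability at least $1/2$ needs $2^{\Omega(m^\varepsilon)}$ payoff queries.
\item[(c)] Fix $\alpha\in(0,1)$. Unless PPAD is solvable in quasi-polynomial time, no quasi-polynomial-time algorithm finds in circuit games a $(\ln m)^{-\alpha}$-CE of support size at most $\exp((\ln m)^\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $m=\lceil N^{1/\varepsilon}\rceil$. For large $N$ we have $\varepsilon\ln m\ge\sqrt{\ln m}\ge1/c$, so Theorem~\ref{theo:hard} applies.

(b) Take $N=\lfloor m^\varepsilon\rfloor$, and let the graph be a uniformly random simple path from $0$ with $2^{\lfloor N/2\rfloor}$ edges. Finding its end takes $\Omega(2^{N/2})$ calls to $S$ and $P$, because a query outside the known initial segment hits the path with probability $O(2^{-N/2})$. On the other hand, each payoff query and the recovery of the solution from the output cost $\mathrm{poly}(m)$ calls.

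(c) Take $m=\lceil\exp((\ln N)^{1/(1-\alpha)})\rceil$ and $\varepsilon=(\ln m)^{-\alpha}$. Then $N\le m^\varepsilon$ and $m$ is quasi-polynomial in $N$. Since $\varepsilon\ln m\to\infty$, we have $(\varepsilon\ln m)^{c/\varepsilon}\ge e^{1/\varepsilon}$ for large $N$.
\end{proof}

\subsection{Computation}

We now show that the exponent in Corollary~\ref{cor:hard}(a) has the right order.

\begin{theorem}\label{theo:alg}
Let $\varepsilon\le1/2$. Given payoff queries to an $n$-player $m$-action game, a randomized algorithm finds, with probability at least $1/2$, an $\varepsilon$-CE of support size at most
\[
k=(\log m/\varepsilon)^{O(1/\varepsilon)}\log^3n
\]
in time polynomial in $n$, $m$ and $k$.
\end{theorem}

Swap-regret algorithms output mixtures of product distributions, which typically have huge support. Sampling a few profiles from such a mixture may fail, because an action that is sampled only once reveals the whole profile~\cite[Example~1]{BBP}. So we first restrict each player to a small set of actions shared by all the components. For two players, a related step appears in~\cite{PR}.

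\begin{lemma}\label{lem:sparse}
Let $\varepsilon\le1/2$, and suppose that a given uniform mixture of $T$ product distributions is an $\varepsilon$-CE. Put $\ell=\ln(nmT/\varepsilon)$. In time $\mathrm{poly}(n,m,T,1/\varepsilon)$ one can compute, with probability at least $0.9$, a $7\varepsilon$-CE of support size $O(T\ell^3/\varepsilon^6)$.
\end{lemma}

\begin{proof}
Let $p_{ir}$ be the mixed strategy of player $i$ in component $r$. Let $u_{ir}(y)$ be her expected payoff from action $y$ against that component. Put $\bar p_i=\frac1T\sum_rp_{ir}$, and let $\omega_{ir}(y)=p_{ir}(y)/(T\bar p_i(y))$ be her posterior probability of $r$ given $y$. Define
\[
R_i(y)=\max_{y'}\sum_r\omega_{ir}(y)\big(u_{ir}(y')-u_{ir}(y)\big)\in[0,1].
\]
The $\varepsilon$-CE condition says that $\E_{y\sim\bar p_i}R_i(y)\le\varepsilon$.

Let $b=\lceil C'\ell/\varepsilon^2\rceil$ for a large constant $C'$. A \emph{pool} of player $i$ consists of $Tb$ independent draws from $\bar p_i$, together with one independent reserve action from each $p_{ir}$. For each $r$, a pool defines a mixed strategy as follows. Mark each draw $y$ independently with probability $\omega_{ir}(y)$, and play a uniformly random marked draw; if none is marked, play the $r$th reserve. A marked draw has law $p_{ir}$, so the expectation of this strategy over the pool is exactly $p_{ir}$.

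Give each player $b$ independent pools, and let $\hat p_{ir}$ be the average of their strategies for $r$. Let $\hat u_{ir}(y)$ be the payoff of $y$ against $\prod_{i'\ne i}\hat p_{i'r}$. With probability at least $0.95$, all of the following hold.
\begin{enumerate}
\item[(1)] For every pool of every player $i$, and every $r$, the values $\omega_{ir}(y)$ of its draws sum to at most $(1+\varepsilon)b$.
\item[(2)] For every $i$, the average of $R_i$ over her $Tb^2$ draws is at most $2\varepsilon$.
\item[(3)] $|\hat u_{ir}(y)-u_{ir}(y)|\le\varepsilon$ for all $i$, $r$ and $y$.
\end{enumerate}
The sums in (1) have mean $b$, so (1) and (2) follow from Chernoff bounds and a union bound. For (3) we use Hoeffding's argument for $U$-statistics~\cite{H}; a similar bound is proved in~\cite{BP}. The quantity $\hat u_{ir}(y)$ is an average over $\mathbb Z_b^{n-1}$, the set of ways to choose one pool per opponent. Partition this set into cosets of the subgroup generated by $(1,\dots,1)$. The average over a coset is a mean of $b$ independent variables in $[0,1]$, each with expectation $u_{ir}(y)$. By convexity, Hoeffding's bound on its moment generating function also holds for the average over all cosets. So each inequality in (3) fails with probability at most $2e^{-2b\varepsilon^2}$.

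Let $\hat\sigma=\frac1T\sum_r\prod_i\hat p_{ir}$. By (1) and Jensen's inequality, the strategy of a pool for $r$ plays a given draw $y$ with probability at least
\[
\frac{\omega_{ir}(y)}{1+(1+\varepsilon)b}\ \ge\ (1-2\varepsilon)\frac{\omega_{ir}(y)}{b}.
\]
So under $\hat\sigma$, the joint law of the component and of player $i$'s action is at least $1-2\varepsilon$ times the following law: choose one of her $Tb^2$ draws $y$ uniformly, then choose $r$ with probability $\omega_{ir}(y)$. With payoffs $u_{ir}$, a switching rule gains at most $2\varepsilon$ on this part, by (2), and at most $2\varepsilon$ on the remaining mass. By (3), $\hat\sigma$ is a $6\varepsilon$-CE.

The width of $\hat\sigma$ is at most $k_0=Tb(b+1)$, so only $nm^{k_0}$ pairs of a player and a switching rule matter. We finish as in~\cite{BBP}. By Hoeffding's inequality and a union bound, the empirical distribution of $O((k_0\ln m+\ln n)/\varepsilon^2)=O(T\ell^3/\varepsilon^6)$ samples from $\hat\sigma$ is a $7\varepsilon$-CE with probability at least $0.95$.
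\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:alg}]
By~\cite[Theorem~1.1]{PR} (see also~\cite{DDFG}), there is an efficient online algorithm whose average swap regret after $T=(\log m/\varepsilon)^{O(1/\varepsilon)}$ rounds is at most $\varepsilon/21$, against any adaptive sequence of reward vectors in $[0,1]^m$. Run it for every player. In each round, estimate by sampling the payoff of each action against the opponents' mixed strategies. With polynomially many samples, all the estimates are within $\varepsilon/21$ with probability at least $0.9$. In that case the uniform mixture of the $T$ mixed-strategy profiles is an $(\varepsilon/7)$-CE. Now apply Lemma~\ref{lem:sparse}.
\end{proof}

Lemma~\ref{lem:sparse} also transfers our lower bound to learning. If the players use mixed strategies for $T$ rounds, their average play is a uniform mixture of $T$ product distributions. So the next corollary bounds the number of rounds of any polynomial-time dynamics, even if the players know the game and choose their mixed strategies jointly.

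\begin{corollary}\label{cor:dyn}
Fix $\varepsilon\le c/100$. Unless PPAD is solvable in randomized polynomial time, no randomized polynomial-time algorithm finds, in symmetric $m$-player $m$-action circuit games, an $\varepsilon$-CE given as a uniform mixture of at most $(\ln m)^{c/(100\varepsilon)}$ product distributions.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sparse} would turn the output into a $7\varepsilon$-CE of support size $O_\varepsilon((\ln m)^{3+c/(100\varepsilon)})$. The exponent is at most $c/(25\varepsilon)$, which is less than $c/(14\varepsilon)$. Apply Corollary~\ref{cor:hard}(a) with accuracy $7\varepsilon$.
\end{proof}

\section{Discussion}

For fixed $\varepsilon$ and polynomially many players, the smallest support that can be guaranteed has size $\Theta(\log^2m)$. The smallest that can be guaranteed in randomized polynomial time has size $(\log m)^{\Theta(1/\varepsilon)}$, provided PPAD has no such algorithms.

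Our lower bound needs many players, and unless PPAD is tractable it has no two-player analogue. For two players, Chen et al.~\cite[Theorem~7]{CDFGP} compute in polynomial time an $\varepsilon$-CE that mixes $O_\varepsilon(1)$ product distributions. After rounding the weights, Lemma~\ref{lem:sparse} gives an $O(\varepsilon)$-CE of support size $O_\varepsilon(\log^3m)$.

\textbf{Open Question 1:} Must the exponent of $\log m$ grow linearly in $1/\varepsilon$ for a fixed number $n\ge3$ of players, or for polymatrix games?

Our construction rescales the payoffs within small groups of players, and we do not know how to do this in either class.

Corollary~\ref{cor:hard}(c) shows that the gap between existence and computation is nearly exponential when $\varepsilon$ is close to $1/\log m$. It stops short of the $O(m\log m/\varepsilon^2)$ support size achieved in~\cite{BBP}.

\textbf{Open Question 2:} For $n=m$ and $\varepsilon=1/\log m$, is it hard to find an $\varepsilon$-CE of support size $m^{0.99}$?

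A positive answer would mean that direct sampling is close to optimal at this accuracy.

\begin{thebibliography}{99}

\bibitem{A} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem{ADFGSZ} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H.~Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

\bibitem{AKS} I.~Anagnostides, A.~Kalavasis, and T.~Sandholm. Computational lower bounds for regret minimization in normal-form games. arXiv:2411.01721, 2024.

\bibitem{AB} I.~Arieli and Y.~Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

\bibitem{BBP} Y.~Babichenko, S.~Barman, and R.~Peretz. Small-support approximate correlated equilibria. arXiv:1308.6025, 2013.

\bibitem{BP} Y.~Babichenko and R.~Peretz. Approximate Nash equilibria via sampling. Preprint, 2013.

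\bibitem{CDFGP} F.~Chen, C.~Daskalakis, G.~Farina, N.~Golowich, and C.~Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.

\bibitem{CHPS} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.

\bibitem{DDFG} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem{FGK} D.~J.~Foster, N.~Golowich, and S.~M.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.

\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45(6):1757--1767, 1999.

\bibitem{HPV} M.~D.~Hirsch, C.~H.~Papadimitriou, and S.~A.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4):379--416, 1989.

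\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LMM} R.~J.~Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{P} C.~H.~Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48(3):498--532, 1994.

\bibitem{PR} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024. arXiv:2310.19647.

\bibitem{R} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016. arXiv:1606.04550.

\bibitem{SJFR} A.~Soleymani, P.~Jaillet, G.~Farina, and A.~Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

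\end{thebibliography}

\appendix

\section{A Lipschitz Map on Subdistributions}
\label{app:map}

As in~\cite{HPV,R}, the map moves forward on the lines of the graph, moves backward near them, and has a default behavior far from them.

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Let $e_v$ be the unit vector of $v$, and let $\clip(t)=\min\{1,\max\{0,t\}\}$. A \emph{point of the graph} is a vector $y=(1-r)e_u+re_v$, where $u\to v$ is an edge and $r\in[0,1]$. For $\tau\in[-1,1]$, let $y\oplus\tau$ be the point reached by moving a distance $|\tau|$ along the graph, forward if $\tau>0$ and backward otherwise. Edges have length one, and the motion halts at the end of a line.

For a subdistribution $x$, let $\kappa=\max_{u\to v}(x(u)+x(v))$. If $\kappa\le0.8$, set $F(x)=e_0$. If $\kappa\ge0.8$, take a maximizing edge $u\to v$ and put
\[
r=\clip\big(\tfrac12+2(x(v)-x(u))\big),\qquad y=(1-r)e_u+re_v,
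\]
\[
s=\clip(20(\kappa-0.8)),\qquad\tau=2\clip(20(\kappa-0.85))-1,
\]
\[
F(x)=s\,(y\oplus\tau)+(1-s)\,e_0 .
\]
The two definitions agree when $\kappa=0.8$. If two distinct edges both have mass at least $0.8$, they share a vertex of mass at least $0.6$, and their other endpoints have mass at most $0.2$. Both edges then place $y$ at the shared vertex. So $F$ is well defined. Part (c) holds because only edges that meet the support of $x$ need to be examined.

(a) The domain is covered by finitely many closed convex sets: the set where $\kappa\le0.8$ and, for each edge, the set where that edge is maximizing and $\kappa\ge0.8$. On the first set $F$ is constant. On each of the others, $r$, $s$ and $\tau$ are Lipschitz in $\|\cdot\|_\infty$ with constants $4$, $40$ and $80$. So $F$ has constant at most $2\cdot40+2(4+80)\le250$ there. Dividing a segment among these sets proves (a).

(b) Suppose $\|F(x)-x\|_\infty\le0.05$. If $F(x)$ is a point of the graph, then some edge has $x$-mass at least $0.9$, so $\kappa\ge0.9$. Now $F(x)$ is a point of the graph when $\kappa\le0.8$, since $e_0$ is one, and also when $\kappa\ge0.85$. So either $\kappa\ge0.9$ or $0.8<\kappa<0.85$. Let $u\to v$ be a maximizing edge.

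If $\kappa\ge0.9$, then $F(x)=y\oplus1$ is supported on $v$ and its successor, if any. There are no cycles of length two, so $F(x)(u)=0$ and $x(u)\le0.05$. Hence $x(v)\ge0.85$ and $y=e_v$. It follows that $e_v\oplus1$ has positive mass on $v$. So $v$ has no outgoing edge, and it is a solution.

If $0.8<\kappa<0.85$, then $\tau=-1$. So $F(x)$ is supported on $0$, on $u$ and on the predecessor of $u$, if any. None of these is $v$, so $x(v)\le0.05$. Hence $x(u)\ge0.75$, $y=e_u$ and $F(x)(u)>0$. If $u=0$ then $F(x)=e_0$, which would force $\kappa\ge0.9$. So $u\ne0$, and $e_u\oplus(-1)$ has positive mass on $u$. Thus $u$ has no incoming edge, and it is a solution.
\end{proof}

\section{The Hash Functions}
\label{app:code}

We use the algorithm of Guruswami and Sudan~\cite{GS}. Given $K$ distinct points in $\F^2$, where $\F$ is a finite field, it lists all polynomials of degree at most $d$ that pass through more than $\sqrt{dK}$ of the points. It runs in deterministic time polynomial in $K$ and $|\F|$.

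\begin{proof}[Proof of Lemma~\ref{lem:code}]
Encode histories injectively as binary strings of length $d=L(N+2)$. Let $\F$ be the smallest field of characteristic two with $|\F|\ge2d/\zeta$. Let $\Sigma$ be the smallest vector space over $\F_2$ with $|\Sigma|\ge2/\zeta$, and fix a linear surjection $\psi:\F\to\Sigma$. Let $q_z$ be the polynomial whose coefficients are the bits of $z$. Identify $[J]$ with $\F^2$, and for $j=(\alpha,\xi)$ set
\[
C_j(z)=\psi(\xi\,q_z(\alpha)).
\]
The size bounds follow from $\zeta=2^{-\Theta(L)}$.

(a) Two distinct polynomials $q_z$ agree on at most a $d/|\F|\le\zeta/2$ fraction of the points $\alpha$. At any other $\alpha$, the images collide for a $1/|\Sigma|\le\zeta/2$ fraction of the values of $\xi$.

(b) Fix $\alpha$. Draw $\xi$ uniformly and a symbol from $\kappa_{(\alpha,\xi)}$. For $y\in\F$, let $E_y$ be the event that the symbol equals $\psi(\xi y)$. Any two of these events intersect with probability at most $1/|\Sigma|\le\zeta$. By Lemma~\ref{lem:count}, at most $4/\theta$ values of $y$ have $\Pr(E_y)\ge\theta/2$. Collect the corresponding points $(\alpha,y)$ over all $\alpha$. There are $K\le4|\F|/\theta$ of them.

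If $\frac1J\sum_j\kappa_j(C_j(v))\ge\theta$, then by averaging $q_v$ passes through at least $\theta|\F|/2$ of these points. This exceeds $\sqrt{dK}$, because $|\F|>16d/\theta^3$. So the algorithm lists $q_v$, and it remains only to test each candidate.
\end{proof}

\end{document}
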